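# Geometric Image Estimation in Polynomial Time: Sharp Exponents under the Partite Hypergraph Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article studies the denoising of planar images whose level lines form a $\mathrm C^\alpha$ family of graphs, and whose profile across these lines is an unknown function of bounded variation. Set $d=1$ when the lines are vertical translates of one another and $d=2$ in general, and let $\alpha\ge d+1$. In a white noise of level $\varepsilon$, the minimax quadratic risk is $\varepsilon^{4/3}$ up to a logarithm. We construct an adaptive polynomial time estimator with risk $O(\varepsilon^{\rho}|\log\varepsilon|)$, where $\rho=\min\big(\frac43,1+\frac{\alpha-1}{2\alpha+d}\big)$. It improves by a power of $\varepsilon$ on the usual thresholding in bandlets, or in any dictionary of polynomial size. Assuming the partite hypergraph planted clique conjecture, no polynomial time estimator has a larger exponent, so that the minimax exponent is reachable exactly when $\alpha\ge d+3$. The same conjecture rules out minimax estimation in polynomial time for piecewise $\mathrm C^\alpha$ images under an arbitrary linear motion blur, when $1<\alpha<4$ and edges may be close to each other.

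**Keywords:** Image denoising, bandlets, minimax estimation, computational lower bounds, planted clique

## Introduction

A geometric denoiser must solve two problems at once. Given
$$Y=f+\varepsilon W,$$
with $W$ a Gaussian white noise, it has to find the curves along which $f$ is regular and then average along them. Peyré, Le Pennec, Dossal and Mallat [1, 2] showed that the first problem is nearly free for piecewise regular images, sharp or smoothly blurred. A polynomial time search for a best bandlet basis gives a quadratic risk $E\|f-F\|^2$ within a logarithm of the minimax risk.

Bandlets look for a flow of regularity rather than for edges. They are therefore meant for transitions of unknown profile, and also for directional textures. This article asks whether a fast estimator can remain minimax when the profile is really arbitrary. Under a standard hardness conjecture the answer is negative, and the best exponent reachable in polynomial time can be computed over a range of regularities.

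We consider the class $\mathcal F_d^\alpha$ of images that are constant along an unknown $\mathrm C^\alpha$ family of graphs and have bounded variation across it. The graphs are vertical translates of each other for $d=1$, and need not be for $d=2$. For $\alpha>1$, three exponents of $\varepsilon$ describe the risk:
$$\rho_B=1+\frac{\alpha-1}{3\alpha+1},\qquad \rho_P=1+\min\Big(\frac13,\frac{\alpha-1}{2\alpha+d}\Big),\qquad \rho_\star=1+\min\Big(\frac13,\frac{\alpha-1}{\alpha+2d-1}\Big).$$

The minimax exponent is $\rho_\star$ (Proposition 1). Thresholding at the usual level in a dictionary of polynomial size cannot exceed $\rho_B$ (Proposition 2). A new polynomial time estimator reaches $\rho_P>\rho_B$ (Theorem 1). These three statements are unconditional. The main result, Theorem 2, shows that $\rho_P$ cannot be improved in polynomial time when $\alpha\ge d+1$, if the partite hypergraph planted clique conjecture holds. For example:

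| Class | Thresholding, at best | Polynomial time (optimal under the conjecture) | Minimax |
|---|---|---|---|
| $d=1,\ \alpha=2$ | $\varepsilon^{8/7}$ | $\varepsilon^{6/5}$ | $\varepsilon^{4/3}$ |
| $d=2,\ \alpha=3$ | $\varepsilon^{6/5}$ | $\varepsilon^{5/4}$ | $\varepsilon^{4/3}$ |

For $d=1$ the hard images are motion blurred piecewise constant images. The obstruction thus applies to the image model of [1] as soon as the derivatives of the blurring kernel are not controlled (Theorem 3).

## 1. ESTIMATION OF IMAGES WITH REGULAR LEVEL LINES

### 1.1 White Noise Model and Running Time

All images are supported in a fixed square. The level $\varepsilon$ is known and small, and $\Lambda=\log(1/\varepsilon)$. The letters $c,C$ denote positive constants that do not depend on $\varepsilon$ or $f$.

An estimator runs in *polynomial time* if it reads the averages of $Y$ on a grid of $\varepsilon^{-O(1)}$ pixels and returns a pixel image after $\varepsilon^{-O(1)}$ operations. It may be randomized. As is customary, we allow Gaussian sampling and disregard round-off; see [17] for the discretization of Gaussian models.

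Three standard facts are used repeatedly.

- By adding and subtracting simulated noise, one can split $Y$ into any fixed number of independent observations of $f$ with noise level $C\varepsilon$.
- A Gaussian noise of known covariance $\Sigma\preceq\sigma^2\mathrm{Id}$ becomes white after adding an independent noise of covariance $\sigma^2\mathrm{Id}-\Sigma$.
- The least squares estimator over a finite set $\mathcal N$ satisfies [21]
$$E\|f-F\|^2\le C\Big(\min_{u\in\mathcal N}\|f-u\|^2+\varepsilon^2\log(2|\mathcal N|)\Big).\tag{1}$$

### 1.2 Images with Regular Level Lines

Let $\alpha>1$. The $\mathrm C^\alpha$ norm bounds the derivatives of order less than $\alpha$, together with the Hölder constants of those of highest order. A *geometry* is a map
$$\Phi(x,s)=s+\tau(x,s),\qquad (x,s)\in[0,1]\times\mathbb R,\qquad \|\tau\|_{\mathrm C^\alpha}\le 1/2 .$$
In particular $1/2\le\partial_s\Phi\le3/2$. A *profile* is a right-continuous function $g$ that vanishes outside $[0,1]$ and has total variation at most $1$.

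The class $\mathcal F_2^\alpha$ consists of the images defined by
$$f(x,\Phi(x,s))=g(s),\tag{2}$$
with $f=0$ for $x\notin[0,1]$. In the subclass $\mathcal F_1^\alpha$, the function $\tau$ depends only on $x$, so that $f(x,y)=g(y-\tau(x))$. This is the situation for which a bandlet flow is designed. A jump of $g$ is an edge, a ramp is a blurred edge, and an oscillation is a directional texture.

With $\mu=dg$, which has total mass $|\mu|(\mathbb R)\le1$, one has
$$f=\int 1_{E_s}\,\mu(ds),\qquad E_s=\{(x,y):0\le x\le1,\ y\ge\Phi(x,s)\}.\tag{3}$$

### 1.3 Geometric Estimation and Computational Limits

**Geometric representations.** The minimax rate $\varepsilon^{2\alpha/(\alpha+1)}$ for piecewise $\mathrm C^\alpha$ images is due to Korostelev and Tsybakov [3]. Up to logarithms, it is reached by wedgelets for $\alpha\le2$ [4], by curvelets for $\alpha=2$ [5], and by bandlets for all $\alpha$ [1, 2]. Recent experiments find the same rate for convolutional networks [6] and for a scattering estimator [7]. Directional textures have led to wave atoms [8] and to grouplets [9], which follow the geometry over long distances.

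**Averaging distant patches.** Our estimator borrows the principle of non-local means [10] and block matching [11]. Matching two noisy vectors of dimension $n$ involves an error of order $\varepsilon^2\sqrt n$. Romanov, Bendory and Ordentlich [12] note this limitation for multi-reference alignment, and show that an exponential time search does much better.

**Composite functions.** The images (2) are compositions of a univariate function with a smooth one. Statistical rates for such models are studied in [13, 14, 15]. These works do not determine what can be reached in polynomial time.

**Computational lower bounds.** Reductions from planted clique to statistical problems go back to Berthet and Rigollet [16] and Ma and Wu [17]. Hypergraph versions have been used for tensor estimation [18] and for isotonic regression with unknown permutations [19]. We use the partite conjecture of Brennan and Bresler [20], as well as their way of turning planted bits into a Gaussian observation. In those works the hidden object is a subset, a vector or a permutation. Here it must be a smooth family of planar curves, and the main task is to encode a clique in such a family with almost no loss.

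### 1.4 Minimax Risk

**PROPOSITION 1.** *For $\alpha>1$ and $d\in\{1,2\}$,*
$$c\,\varepsilon^{\rho_\star}\le\inf_F\sup_{f\in\mathcal F_d^\alpha}E\|f-F\|^2\le C\Lambda\,\varepsilon^{\rho_\star}.$$
*In particular the minimax exponent is $4/3$ when $\alpha\ge d+1$.*

*Proof.* We build a net with squared error $C\delta$. Let $m=\lceil\delta^{-1/2}\rceil$, and round the two monotone parts of $g$ down to multiples of $1/m$. This changes $f$ by $C\delta$ in squared norm, and replaces $\mu$ by at most $m$ atoms of mass $\pm1/m$. Let $\nu$ give mass $1/m$ to each of these atoms.

If $d=1$, approximate $\tau$ within $C\delta$ by a piecewise polynomial with $\lceil\delta^{-1/\alpha}\rceil$ pieces. By (3), the squared error is at most $C\delta$.

If $d=2$, partition $[0,2)$ into the maximal dyadic intervals $U$ such that $|U|\le c$ and $\nu(3U)|U|^\alpha\le\delta$. Here $3U$ is the concentric interval of triple length. For $\ell\le c/2$, at most $C\min(\ell^{-1},\ell^\alpha/\delta)$ of them have length $\ell$, since their parents violate the second condition. Cut each $[0,1]\times U$ into squares, and replace $\Phi$ by a Taylor polynomial on each square. The number of squares is at most
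$$C+C\sum_{\ell\text{ dyadic}}\min(\ell^{-2},\ell^{\alpha-1}/\delta)\le C\delta^{-2/(\alpha+1)}.$$

For $s\in U$, the curve $\Phi(\cdot,s)$ moves inside a tube $\Theta_s$ of half-height $\Delta(s)=C|U|^\alpha$. If $\Delta(s')\le\Delta(s)$ and the two tubes meet, then $|s-s'|\le4\Delta(s)\le|U|$, provided $c$ is small. Writing $U(s)$ for the interval that contains $s$, the squared error is therefore at most
$$\iint|\Theta_s\cap\Theta_{s'}|\,\nu(ds)\nu(ds')\le4\int\Delta(s)\,\nu(3U(s))\,\nu(ds)\le C\delta .$$

Finally, round the positions of the atoms and the polynomial coefficients to precision $\delta$. In both cases this gives a net with
$$\log|\mathcal N|\le C\big(\delta^{-1/2}+\delta^{-d/(\alpha+d-1)}\big)\log(1/\delta).$$
The upper bound follows from (1) with $\delta=\varepsilon^{\rho_\star}$.

By Assouad's lemma [22], a class containing a hypercube with $M$ orthogonal sides of length $\asymp\varepsilon$ has minimax risk at least $cM\varepsilon^2$. First take $\tau=0$, and let $g$ equal $0$ or $c/M$ on each of $M\asymp\varepsilon^{-2/3}$ equal intervals. This gives $c\varepsilon^{4/3}$.

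Next let $g$ have $\asymp L^{1-d}$ equally spaced alternating jumps of size $\asymp L^{d-1}$. Place along them $M\asymp L^{-d}$ optional disjoint bumps of $\tau$, of width $\asymp L$ and height $cL^\alpha$. The resulting changes of $f$ have disjoint supports and squared norm $\asymp L^{\alpha+2d-1}$. Equating this with $\varepsilon^2$ gives the other exponent in $\rho_\star$. ∎

### 1.5 Thresholding in a Dictionary

Let $\mathcal D_\varepsilon$ be any set of at most $\varepsilon^{-C_0}$ unit vectors. Consider an estimator
$$F=\sum_{b\in\mathcal B,\ |\langle Y,b\rangle|\ge T}\langle Y,b\rangle\,b,\qquad T\ge\gamma\varepsilon\sqrt\Lambda ,\tag{4}$$
where $\gamma$ is large enough in terms of $C_0$. The family $\mathcal B\subset\mathcal D_\varepsilon$ may depend on $Y$ and even on $f$. The bandlet estimator of [1], with polynomially many pixels, has this form.

**PROPOSITION 2.** *For $\alpha>1$, $\delta>0$ and small $\varepsilon$, every estimator (4) has risk at least $\varepsilon^{\rho_B+\delta}$ at some $f\in\mathcal F_1^\alpha$.*

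*Proof.* Fix a small $\eta>0$ and then a large integer $q$. Let $1/L$ be an integer, and set $R=\lceil L^{-\eta}\rceil$, $w=cL^\alpha/R$ and $a=cw$.

Let $\omega_t$ be independent signs for $0\le t<\lfloor1/w\rfloor-q$, and zero otherwise. Let $z$ be the $q$-th backward difference of $\omega$. Let $n_i$ be independent sums of $q$ independent uniform variables on $\{0,\dots,R-1\}$. Choose a smooth $\chi$, supported in $(-1,2)$ and equal to $1$ on $[0,1]$, and put
$$g=a\sum_tz_t1_{[tw,(t+1)w)},\qquad\tau(x)=w\sum_in_i\,\chi(x/L-i).$$
For small $c$ this defines an image $f\in\mathcal F_1^\alpha$.

Let $b_i$ be the restriction of $b\in\mathcal D_\varepsilon$ to $iL\le x<(i+1)L$. Given $(n_{i-1},n_i,n_{i+1})$, the product $\langle f,b_i\rangle$ is a Rademacher sum in $\omega$. By Bessel's inequality its variance is at most $Ca^2wL\|b_i\|^2$. There are polynomially many choices of $b$, $i$ and this triple. Moreover $\|f\|^2\ge cw^2$ with probability bounded below, because $z$ is bounded and $Ez_t^2\ge1$ on the support of $\omega$. We may thus fix $\omega$ such that $\|f\|^2\ge cw^2$ and, for all these choices,
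$$|\langle f,b_i\rangle|\le Ca\sqrt{\Lambda wL}\,\|b_i\|.$$

Condition now on the $n_i$ of odd index. The products of even index become independent. The convolution of $z$ with the law of $n_i$ is bounded by $(2/R)^q$. Hence the means of these products add up to at most $a(2/R)^q\le a\sqrt{wL}$ in absolute value.

Apply Hoeffding's inequality, exchange the parities, and take a union bound. This gives a geometry for which $|\langle f,b\rangle|\le C\Lambda a\sqrt{wL}$ for every $b\in\mathcal D_\varepsilon$.

Take the largest $L$ for which this bound is at most $\varepsilon$. With probability at least $1/2$ no coefficient of $Y$ reaches $T$, and then $F=0$. The risk is at least
$$cw^2\ge c\,(\varepsilon/\Lambda)^{4(\alpha+\eta)/(3(\alpha+\eta)+1)}.$$
Since $\rho_B=4\alpha/(3\alpha+1)$, a small $\eta$ concludes the proof. ∎

## 2. TRANSPORT ALONG LEVEL LINES

Thresholding estimates the profile anew on each short piece of the geometry. To share it between pieces, we use operators that read the profile at one place and write it at another. This section shows that a polynomial family of such operators suffices, up to a correction that is small in $\ell^1$, and that a good one can be found from noisy data.

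### 2.1 Parametrization of Transports

**Pixels.** Fix an integer $p\ge\alpha$, and use pixels of dyadic side $\asymp\varepsilon^6$. By (3), sampling $f$ at the pixel centers changes it by $O(\varepsilon^3)$ in norm. This changes the law of the data by $O(\varepsilon^2)$ in total variation. Our estimator will be clipped to $[-1,1]$, so its risk changes by $O(\varepsilon^2)$.

In Sections 2 and 3, all functions and sets are therefore sampled at pixel centers, inside a fixed large box. Pointwise identities such as (3) remain exact. All the thicknesses used below are at least $c\varepsilon^4$, so the area bounds remain valid up to constants.

**Cells.** A *column* is a dyadic interval $I\subset[0,1]$ of length $L$. Partition $[0,1]\times[-1,2]$ into *cells* $\Gamma$ of width $L$ and dyadic height $H$. We write $\Pi$ for the restriction to the cell under consideration.

**Combs.** Let $\mathcal P$ be the set of polynomials in $x$ of degree at most $p$, with coefficients in $\varepsilon^4\mathbb Z\cap[-C,C]$. Let $v\le H$ and $n=\lceil5H/v\rceil$. Take a polynomial $q(x,u)$ of degree at most $p$ with coefficients in the same set. For $0\le t\le n$, round the coefficients of $q(\cdot,tv)$ to obtain $P_t$.

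The sequence $(P_t)$ is a *comb of pitch $v$* over $I$ if all $P_t$ belong to $\mathcal P$ and $v/4\le P_{t+1}-P_t\le2v$ on $I$. Its strips
$$S_t=\{(x,y):x\in I,\ P_t(x)\le y<P_{t+1}(x)\},\qquad0\le t<n,$$
are disjoint and have area $\asymp vL$.

**Transports and projections.** Let $(S_t)$ be a comb over the column of $\Gamma$, and $(S'_t)$ a comb over any column $I'$. They define a *transport* from $I'$ to $\Gamma$,
$$Au=\sum_t\Big(\frac1{|S'_t|}\int_{S'_t}u\Big)\,\Pi1_{S_t}.$$
Replacing $S'_t$ by $S_t\cap\Gamma$, and omitting empty sets, gives an orthogonal *projection*. For both kinds of operators,
$$A=\Pi A,\qquad\|A\|\le C,\qquad\operatorname{rank}A\le n,\tag{5}$$
and there are $\varepsilon^{-O(1)}$ of them.

**Corrections.** Let $\mathcal D$ contain the normalized versions of all nonzero functions
$$1_U(x)\big(1_{y\ge P(x)}-1_{y\ge P'(x)}\big),$$
where $U\subset[0,1]$ is a dyadic interval not smaller than a pixel and $P,P'\in\mathcal P$. For a given cell, define
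$$\|r\|_{\mathcal D}=\inf\Big\{\sum_{\phi\in\mathcal D}|a_\phi|:\ r=\sum_{\phi\in\mathcal D} a_\phi\Pi\phi\Big\},\qquad K_T(u)=\min_r\ \|u-r\|^2+T\|r\|_{\mathcal D}.$$
The functional $K_T$ is convex and even, and $K_T(0)=0$.

### 2.2 Approximation by Transports

**LEMMA 1.** *Let $f\in\mathcal F_d^\alpha$, $H=L^{d-1}$, $L^\alpha\ge\varepsilon^4$ and $C_1L^\alpha\le v\le H$, with $C_1$ large enough. There are weights $m_\Gamma\ge0$ with $\sum_\Gamma m_\Gamma\le C/L$ such that the following holds. For every cell $\Gamma$ and column $I'$, some transport $A$ of pitch $v$ from $I'$ to $\Gamma$ satisfies*
$$K_T(\Pi f-Af)\le Cm_\Gamma\big(T\sqrt{vL}+\varepsilon^4L\big)\quad\text{for all }T>0.\tag{6}$$
*Some projection of pitch $v$ satisfies (6) as well.*

*Proof.* The levels $s$ whose curve meets $\Gamma$ lie in an interval of length $2H+L\le3H$. Choose $s_0$ so that they lie in $[s_0+H,s_0+4H]$, and write $s_t=s_0+tv$.

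Over any column, let $q$ be a rounded Taylor polynomial of $(x,u)\mapsto\Phi(x,s_0+u)$. Its error is $O(L^\alpha)$ for $0\le u\le nv$. Indeed, the domain has diameter $O(L)$ if $d=2$, and $\Phi(x,s_0+u)=s_0+u+\tau(x)$ if $d=1$. Hence
$$|P_t-\Phi(\cdot,s_t)|\le v/10\quad\text{on the column}.\tag{7}$$
It follows that $(P_t)$ is a comb. Over the column $I$ of $\Gamma$, its strips cover $\Gamma$. We define $A$ with these combs.

Consider first a single edge $u=1_{E_s}$. By (7), $u$ equals $1$ on $S_t$ and $S'_t$ if $s\le s_{t-1}$, and equals $0$ on both if $s\ge s_{t+2}$. Call $t$ exceptional if neither case holds. There are at most three exceptional indices, and they are consecutive.

If there is none, then $\Pi u=Au$. Otherwise let $t_1-1$ be the largest one. Then
$$\Pi u-Au=\Pi\big(1_{E_s}-1_{y\ge P_{t_1}}\big)-\sum_{t\text{ exceptional}}a_t\,\Pi1_{S_t},\qquad0\le a_t\le1.\tag{8}$$
The sum has $\mathcal D$-norm at most $C\sqrt{vL}$, and $|\Phi(\cdot,s)-P_{t_1}|\le Cv$ on $I$.

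To expand the first term of (8), cut $I$ into $2^j$ equal intervals, for each $j\ge0$ with $(2^{-j}L)^\alpha\ge\varepsilon^4$. Approximate $\Phi(\cdot,s)$ within $C(2^{-j}L)^\alpha$ by a function $\gamma_j$ that belongs to $\mathcal P$ on each of them. Telescoping through $P_{t_1},\gamma_0,\gamma_1,\dots$ produces a function of $\mathcal D$-norm at most
$$C\sqrt{vL}+C\sum_{j\ge0}2^j(2^{-j}L)^{(\alpha+1)/2}\le C\sqrt{vL},$$
because $\alpha>1$. The remainder has squared norm at most $C\varepsilon^4L$. Thus
$$K_T(\Pi u-Au)\le C\big(T\sqrt{vL}+\varepsilon^4L\big).$$

Exceptional indices exist only if $s\in[s_0-H,s_0+7H]$. Let $m_\Gamma$ be the $|\mu|$-mass of this interval. Equation (3) and Jensen's inequality give (6). A given $s$ is counted by $O(1)$ cells in each column, so $\sum_\Gamma m_\Gamma\le C/L$. ∎

### 2.3 Best Transport Search Algorithm

Let $\mathcal A$ be a family of $\varepsilon^{-O(1)}$ operators satisfying (5), and write $B_A=\Pi-A$. The input consists of three independent observations $Z_i=u+\sigma W_i$ of an arbitrary image $u$.

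Set $T=C\sigma\sqrt\Lambda$ with $C$ large. For each $A\in\mathcal A$, compute a minimizer $r_A$, up to an additive error $\sigma^2$, of
$$\|B_AZ_1-r\|^2+T\|r\|_{\mathcal D}.$$
This is a convex quadratic program of polynomial size. Then select
$$\hat A=\operatorname*{argmin}_{A\in\mathcal A}\ \langle B_AZ_2-r_A,\ B_AZ_3-r_A\rangle,\qquad\hat r=r_{\hat A}.\tag{9}$$
The criterion (9) estimates only the bias of $A$. This is why the cost of the selection grows like $\sqrt n$ rather than $n$.

**LEMMA 2.** *With probability at least $1-\varepsilon^{10}$,*
$$\|\Pi u-\hat Au-\hat r\|^2\le6\min_{A\in\mathcal A}K_T(\Pi u-Au)+C\sigma^2\Lambda\sqrt n .$$

*Proof.* The first step is the usual $\ell^1$ oracle inequality [23]. With the required probability, $|\langle\sigma B_AW_1,\Pi\phi\rangle|\le T/2$ for all $A$ and $\phi$. Then $2|\langle\sigma B_AW_1,r\rangle|\le T\|r\|_{\mathcal D}$ for every $r$. Comparing $r_A$ with any $r$ shows that $e_A=B_Au-r_A$ satisfies
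$$\|e_A\|^2\le2K_T(B_Au)+\sigma^2.\tag{10}$$

We have $B_A^*B_A=\Pi+M_A$, where $M_A=A^*A-A-A^*$ has bounded norm and rank at most $3n$. The criterion (9) equals
$$\|e_A\|^2+\sigma\langle B_A^*e_A,W_2+W_3\rangle+\sigma^2\langle W_2,M_AW_3\rangle+\sigma^2\langle W_2,\Pi W_3\rangle .$$
The last term does not depend on $A$.

Condition on $Z_1$ and take a union bound over $A$. The second term is at most $C\sigma\sqrt\Lambda\|e_A\|\le\frac12\|e_A\|^2+C\sigma^2\Lambda$ in absolute value. Given $W_3$, the third is Gaussian with standard deviation $\sigma^2\|M_AW_3\|$, and $\|M_AW_3\|\le C(\sqrt n+\sqrt\Lambda)$ with the required probability. The third term is thus at most $C\sigma^2\Lambda\sqrt n$ in absolute value.

Hence $\|e_{\hat A}\|^2\le3\|e_A\|^2+C\sigma^2\Lambda\sqrt n$ for all $A$, and (10) concludes. ∎

## 3. GEOMETRIC ESTIMATION WITH TRANSPORTS

### 3.1 Transport Estimator

Split $Y$ into five independent observations $Z_1,\dots,Z_5$. For dyadic parameters $L,H,w,w'\in[\varepsilon^2,1]$ with $w,w'\le H$, each cell $\Gamma$ is processed in three steps.

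1. **Matching.** For every column $I'$, run the search of Section 2.3 on $Z_1,Z_2,Z_3$, over the transports of pitch $w$ from $I'$ to $\Gamma$. Call the result $(\hat A_{I'},\hat r_{I'})$.

2. **Averaging.** Form
$$\bar Z=L\sum_{I'}(\hat A_{I'}Z_4+\hat r_{I'}).$$
Given $Z_1,Z_2,Z_3$, this vector is Gaussian with mean $u_\Gamma=L\sum_{I'}(\hat A_{I'}f+\hat r_{I'})$. The $1/L$ transports read disjoint columns. The covariance is therefore a known matrix $C\varepsilon^2L^2\sum_{I'}\hat A_{I'}\hat A_{I'}^*\preceq C\varepsilon^2L\,\mathrm{Id}$. Whiten and split $\bar Z$ into four independent observations $Z'_1,\dots,Z'_4$ of $u_\Gamma$, with noise level $\sigma'=C\varepsilon\sqrt L$.

3. **Denoising.** Run the search on $Z'_1,Z'_2,Z'_3$, over the projections of pitch $w'$. If the result is $(\hat A,\hat r)$, return $\hat AZ'_4+\hat r$ on $\Gamma$, clipped to $[-1,1]$.

Parameters for which one of the families is empty are discarded. The others give $O(\Lambda^4)$ candidate images, and $F$ is chosen among them by least squares on $Z_5$. The selected transports need not be consistent with each other, nor close to the true geometry.

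### 3.2 Estimation Theorem

**THEOREM 1.** *The estimator $F$ depends only on $\varepsilon$ and $p$, and runs in polynomial time. For all $1<\alpha\le p$ and $d\in\{1,2\}$,*
$$\sup_{f\in\mathcal F_d^\alpha}E\|f-F\|^2\le C\Lambda\Big(\varepsilon^{1+\frac{\alpha-1}{2\alpha+d}}+\varepsilon^{4/3}\Big).$$

*Proof.* The algorithm solves polynomially many convex programs and linear algebra problems of polynomial size.

By (1), it suffices to bound the risk of one candidate. Take
$$L\asymp\varepsilon^{2/(2\alpha+d)},\qquad H=L^{d-1},\qquad C_1L^\alpha\le w<2C_1L^\alpha,$$
and let $w'$ be the smallest dyadic number not less than $\max(w,\varepsilon^{2/3})$. For small $\varepsilon$, Lemma 1 applies to both pitches. Lemma 2 is used $O(L^{-3})$ times, so its failure events contribute $O(\varepsilon^2)$ to the risk.

There are $3/(LH)$ cells. By convexity of the squared norm and Lemmas 1 and 2,
$$\sum_\Gamma\|u_\Gamma-\Pi f\|^2\le C\Lambda\Big(\varepsilon\sqrt{\frac wL}+\frac{\varepsilon^2}{LH}\sqrt{\frac Hw}\Big).\tag{11}$$
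The two terms in the parenthesis have orders $\varepsilon L^{(\alpha-1)/2}$ and $\varepsilon^2L^{-(\alpha+d+1)/2}$. Both are $\asymp\varepsilon^{1+(\alpha-1)/(2\alpha+d)}$.

In the third step the threshold is $T'=C\sigma'\sqrt\Lambda$. For a projection $A$, the operator $\Pi-A$ is an orthogonal projector that only reads $\Gamma$. Therefore
$$K_{T'}(\Pi u_\Gamma-Au_\Gamma)\le2K_{T'}(\Pi f-Af)+2\|u_\Gamma-\Pi f\|^2 .$$
The noise in $\hat AZ'_4$ has expected squared norm at most $C\sigma'^2H/w'$. By Lemmas 1 and 2, the total error made in estimating the $u_\Gamma$ is at most a constant times (11), plus
$$\frac CL\,T'\sqrt{w'L}+\frac{C\Lambda}{LH}\,\sigma'^2\frac H{w'}\le C\Lambda\Big(\varepsilon\sqrt{w'}+\frac{\varepsilon^2}{w'}\Big)\le C\Lambda\big(\varepsilon\sqrt w+\varepsilon^{4/3}\big).$$
The term $\varepsilon\sqrt w$ is dominated by (11). ∎

The running time has a large degree, which grows with $p$. The next section shows that, under the conjecture and for $\alpha\ge d+1$, no larger degree would give a better exponent.

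## 4. COMPUTATIONAL LOWER BOUNDS

### 4.1 Planted Clique Hypothesis

Consider $k$ disjoint *parts* of $Q$ vertices each. Under the null hypothesis, every set of $r$ vertices is a hyperedge, independently with probability $1/2$. Under the alternative, one vertex is also drawn uniformly in each part, and all $r$-subsets of this *clique* are made hyperedges.

**HYPOTHESIS (HPC).** *For every fixed $r\ge3$ and every sequence $k=o(Q)$, no randomized test running in time polynomial in $Q$ has both error probabilities tending to zero as $Q\to\infty$.*

The condition $k=o(Q)$ says that the clique is much smaller than the square root of the number of vertices. This is the $k$-partite hypergraph planted clique conjecture of Brennan and Bresler [20, Conjecture 2.3]. It is unproved, and we use it for arbitrarily large fixed $r$.

### 4.2 Encoding a Clique in an Image

A smooth curve cannot choose its slope independently on adjacent short intervals. We therefore write the slope with many digits in base $Q$, the leading digits changing slowly. Each digit is read from a vertex of the clique, and one hyperedge tests all the digits at once. The digits change at staggered positions, so that almost all of them stay hidden at every point of the curve.

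In Sections 4.2 and 4.3 we assume $\alpha>d$ and set $\kappa=\min(d,\alpha-1)$. Fix a large integer $J$ and let $Q\to\infty$. The constants $c,C$ may depend on $J$, whereas those implied in $O(J)$ depend only on $\alpha$.

**Scales.** Define
$$L_j=Q^{-Jj}\ \ (1\le j\le J),\qquad L=L_J,\qquad H=L^{d-1},$$
$$D=dJ,\qquad D_1=\lfloor\kappa J\rfloor,\qquad D_2=D-D_1,\qquad w=c_0L^\alpha Q^{-D},\qquad R=Q^{D_2J},$$
where $c_0>0$ is a small constant. When $\alpha\ge d+1$, one has $D_2=0$ and $R=1$.

**Curves.** Let $\chi$ be a piecewise polynomial of class $\mathrm C^{\lceil\alpha\rceil}$, supported in $(0,1)$ and equal to $1$ on the *plateau* $[\frac1{4D},1-\frac1{4D}]$. There is one digit for each pair $(j,\nu)$ with $1\le j\le J$ and $1\le\nu\le D$.

- For $\nu\le D_1$ it is a *slope digit*, with $\beta_{j\nu}=c_0L_j^\alpha Q^{-\nu}$ and $\chi_\nu(u)=u\chi(u)$.
- For $\nu>D_1$ it is a *shift digit*, with $\beta_{j\nu}=wQ^{D_2(J-j)+\nu-D_1-1}$ and $\chi_\nu=\chi$.

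Since $D_2\le D\le\alpha J$, in both cases
$$Q\beta_{j\nu}\le c_0L_j^\alpha.\tag{12}$$
Writing $\{\cdot\}$ for the fractional part, set for $\sigma\in\{0,\dots,Q-1\}^{J\times D}$
$$\tau_\sigma(x)=\sum_{j,\nu}\sigma_{j\nu}\,\beta_{j\nu}\,\chi_\nu(\{x/L_j-\nu/D\}).$$

**Labels.** Digits of integers are taken in base $Q$, starting from the least significant. For $\nu\le J$, let $\lambda_{j\nu}(x,s)$ be the $\nu$-th digit of $\lfloor x/L_j-\nu/D\rfloor \bmod Q^J$. For $\nu>J$, which occurs only if $d=2$, let it be the $(\nu-J)$-th digit of $\lfloor s/L_j\rfloor\bmod Q^J$.

**Columns and rows.** From now on, the columns are the intervals of the regular partition of $[0,1)$ with step $L/(4D)$. If $d=1$ there is one *row*, namely $[0,1)$. If $d=2$, the rows are the intervals $[iL,(i+1)L)\subset[0,1)$ on whose middle half $\chi(\{s/L_j\})=1$ for all $j$.

The index $j=J$ excludes no interval, and each $j<J$ excludes a fraction at most $1/(2D)+2Q^{-J}$. Hence the number of rows lies between $1/(2H)$ and $1/H$. On the product of a column $I$ and a row $U$, the labels have constant values $\lambda_{j\nu}(I,U)$.

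**The hypergraph.** Let
$$r_0=\Big\lfloor\tfrac12\big((\alpha-d+1)J^2-D_2J\big)\Big\rfloor,\qquad r=JD+r_0,\qquad k_0=\lceil Q^{1-1/r}\rceil .$$
We have $2r_0=(\alpha+\kappa+1-2d)J^2+O(J)$, which is positive for large $J$. Take $k=rk_0=o(Q)$ parts, and group them into $r$ blocks of $k_0$ parts.

Assign one block to each digit $(j,\nu)$, and number its parts modulo $k_0$. Let $\pi_{j\nu}(\lambda)\in\{0,\dots,Q-1\}$ be the number of the clique vertex in part $\lambda\bmod k_0$ of that block.

Let $V$ be the set of tuples made of one vertex from each of the other $r_0$ blocks. Let $V^\star\subset V$ consist of the $k_0^{r_0}$ tuples of clique vertices. Since $|V|\le Q^{2r_0}$, we have $wR|V|\le H/2$. We can thus fix pairwise disjoint intervals $[t_{U,v},t_{U,v}+wR)$, for $v\in V$, in the middle half of each row $U$.

**The image.** Let $\psi=1_{[0,1/2)}-1_{[1/2,1)}$. Let $m$ be the number of pairs $(U,v)$ with $v\in V^\star$, which does not depend on the clique. Define
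$$g(s)=\frac1{4m}\sum_U\sum_{v\in V^\star}\psi\Big(\frac{s-t_{U,v}}w\Big),$$
$$\tau(x,s)=\sum_{j,\nu}\pi_{j\nu}(\lambda_{j\nu}(x,s))\,\beta_{j\nu}\,\chi_\nu(\{x/L_j-\nu/D\})\,\chi(\{s/L_j\})^{d-1},$$
the last factor being omitted if $d=1$.

The profile has variation at most $1$. For fixed $(j,\nu)$, the corresponding term of $\tau$ is a sum of disjoint bumps at scale $L_j$, and the label is constant on each bump. By (12), this term has $\mathrm C^\alpha$ norm at most $Cc_0$. For small $c_0$, equation (2) therefore defines an image $f\in\mathcal F_d^\alpha$, with
$$\|f\|^2=\frac w{16m},\qquad m=Q^{(\alpha+\kappa-1)J^2/2+O(J)}.\tag{13}$$

### 4.3 Linearity and Stability of the Encoding

Let $e(I,U,\sigma,v)$ be the set of $r$ vertices that contains the tuple $v$ and, in each block $(j,\nu)$, vertex number $\sigma_{j\nu}$ of part $\lambda_{j\nu}(I,U)\bmod k_0$. For a vector $z$ indexed by the sets of $r$ vertices, put
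$$\Psi z(x,y)=\frac1{4m}\sum_{I,U,\sigma,v}z_{e(I,U,\sigma,v)}\ 1_I(x)\ \psi\Big(\frac{y-\tau_\sigma(x)-t_{U,v}}w\Big).$$
The linear operator $\Psi$ does not depend on the clique.

**LEMMA 3.** *If $z^\star$ is the indicator of the $r$-subsets of the clique, then $\Psi z^\star=f$. Moreover*
$$\|\Psi\|^2_{\ell^2\to L^2}\le CQ^{J+1}\,\frac{wL}{m^2}.\tag{14}$$

*Proof.* The set $e(I,U,\sigma,v)$ lies in the clique exactly when $v\in V^\star$ and $\sigma_{j\nu}=\pi_{j\nu}(\lambda_{j\nu}(I,U))$ for all $(j,\nu)$. For this $\sigma$, one has $\tau(x,s)=\tau_\sigma(x)$ when $x\in I$ and $s$ is in the middle half of $U$. The bijection $\Phi(x,\cdot)$ thus translates each term of $g$ in that row by $\tau_\sigma(x)$. This proves $\Psi z^\star=f$. The bound (14) takes three steps.

*Step 1: each $r$-set is used at most $CQ$ times.* The set $e$ determines $\sigma$, $v$ and the labels modulo $k_0$. This leaves at most $\lceil Q/k_0\rceil^{JD}\le CQ$ possible label vectors. We show that each of them comes from at most $C$ pairs $(I,U)$.

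If $d=2$, the labels with $\nu>J$ list all the digits of $\lfloor s/L\rfloor$, and so determine $U$.

For $x\in I$, let $i_j=\lfloor x/L_j\rfloor$ and $\nu_j=\lfloor D\{x/L_j\}\rfloor$. Fix the $\nu_j$, in one of $D^J$ ways. The integer $\lfloor x/L_j-\nu/D\rfloor$ equals $i_j$ for $\nu\le\nu_j$, and $i_j-1$ otherwise. Modulo $Q^J$, the labels therefore give the lowest $\min(\nu_j,J)$ digits of $i_j$ and the remaining digits of $i_j-1$. The lowest digits of $i_j$ determine those of $i_j-1$, so $i_j\bmod Q^J$ is known for every $j$. These residues determine $\lfloor x/L\rfloor$, which leaves at most $4D$ columns.

*Step 2: structure on a column.* Fix $I$. Call a digit $(j,\nu)$ *bent* if $\{x/L_j-\nu/D\}$ leaves the plateau for some $x\in I$. This requires $x/L_j$ to be within $1/(4D)$ of $\nu/D+\mathbb Z$. Hence at most one digit is bent for each $j$.

Split the sum defining $\Psi z$ on $I$ into at most $Q^J$ groups, according to the values of the bent digits. Within a group, let $\sigma'$ collect the other slope digits and $\sigma''$ the other shift digits. On $I$,
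$$\tau_\sigma(x)=\tau^0(x)+\theta(\sigma')\,x+\theta_0(\sigma')+w\,n(\sigma''),$$
where $\tau^0$ is common to the group. The $n(\sigma'')$ are distinct integers in $[0,R)$.

The slope $\theta(\sigma')$ is a sum of digits with weights $c_0L_j^{\alpha-1}Q^{-\nu}$. Because $D_1\le(\alpha-1)J$, successive weights decrease by a factor at least $Q$. Two different values of $\sigma'$ thus give slopes that differ by at least the smallest weight, which is at least $w/L$.

*Step 3: almost orthogonality.* Define
$$G_{\sigma'}(y)=\sum_{\sigma'',U,v}z_{e(I,U,\sigma,v)}\ \psi\Big(\frac{y-\theta_0(\sigma')-w\,n(\sigma'')-t_{U,v}}w\Big).$$
The terms have disjoint supports of length $w$ and zero integral. So $\|G_{\sigma'}\|^2=w\sum z_e^2$, and the compactly supported primitive of $G_{\sigma'}$ has norm at most $w\|G_{\sigma'}\|$. By the Cauchy–Schwarz inequality and Plancherel's formula,
$$\int|\hat G_{\sigma'}(\xi)|^2\,\frac{d\xi}{|\xi|}\le2\pi w\,\|G_{\sigma'}\|^2 .$$

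The inequality of Montgomery and Vaughan [24] states that, for real frequencies $\omega_l$ at mutual distance at least $\delta$,
$$\int_I\Big|\sum_la_le^{2\pi i\omega_lx}\Big|^2dx\le(|I|+\delta^{-1})\sum_l|a_l|^2 .$$
Remove $\tau^0$ by a shear, which preserves norms, and take the Fourier transform in $y$. Applying the inequality with $\delta=|\xi|w/L$ gives
$$\int_I\!\int\Big|\sum_{\sigma'}G_{\sigma'}(y-\theta(\sigma')x)\Big|^2dy\,dx\le\sum_{\sigma'}\int\Big(L+\frac L{w|\xi|}\Big)|\hat G_{\sigma'}(\xi)|^2d\xi\le CwL\sum z_e^2 ,$$
where the last sum runs over the terms of the group.

Adding the groups costs a factor $Q^J$ by the Cauchy–Schwarz inequality. Different columns have disjoint supports, and Step 1 accounts for the remaining factor $CQ$. ∎

### 4.4 Hardness Theorem

**THEOREM 2.** *Assume (HPC). Let $\alpha>1$, $d\in\{1,2\}$ and*
$$\rho>\rho_H=1+\frac{\alpha-1}{2\alpha+\min(d,\alpha-1)} .$$
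*Then no polynomial time estimator satisfies $\sup_{f\in\mathcal F_d^\alpha}E\|f-F\|^2=O(\varepsilon^\rho)$.*

*Consequently, for $\alpha\ge d+1$, the supremum of the exponents reachable in polynomial time is $\rho_P$. It equals the minimax exponent $4/3$ if and only if $\alpha\ge d+3$.*

*Proof.* For $\alpha\le2$, the exponent $\rho_H$ does not depend on $d$. Since $\mathcal F_1^\alpha\subset\mathcal F_2^\alpha$, we may assume $\alpha>d$.

Set $\varepsilon^2=CQ^{J+3}wL/m^2$, with $C$ large enough that $Q\|\Psi\|\le\varepsilon/2$ by (14). By (13),
$$\varepsilon^2=Q^{-(2\alpha+\kappa)J^2+O(J)},\qquad\|f\|^2=Q^{-(3\alpha+\kappa-1)J^2/2+O(J)}.$$
Thus $\|f\|^2=\varepsilon^{\rho_H+O(1/J)}$. Fix $J$ so large that $\varepsilon^\rho=o(\|f\|^2)$ as $Q\to\infty$. Suppose that an estimator $F$ contradicts the theorem. We turn it into a test, following the rejection and whitening steps of [20].

*From bits to Gaussian variables.* Let $\varphi$ be the standard normal density. Let $\varphi_1$ be the density of $N(1/Q,1)$ conditioned on $[-Q/4,Q/4]$. For large $Q$ one has $\varphi_1\le\frac32\varphi$, so $\varphi_0=2\varphi-\varphi_1$ is also a density.

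For each $r$-set $e$, draw $X_e$ from $\varphi_1$ if $e$ is a hyperedge, and from $\varphi_0$ otherwise. Rejection sampling does this in polynomial time, with an exponentially small error. A fair bit produces a standard normal variable. Up to $o(1)$ in total variation, the vector $X$ is therefore $N(0,\mathrm{Id})$ under the null hypothesis. Under the alternative, given the clique, it is $N(z^\star/Q,\mathrm{Id})$.

*From Gaussian variables to an image.* Let $P$ be the orthogonal projector on the pixel images read by $F$, and let $M=QP\Psi$. With an independent white noise $W'$, compute
$$Y=MX+(\varepsilon^2\mathrm{Id}-MM^*)^{1/2}W'.$$
By Lemma 3, and up to the same $o(1)$, this is a white noise observation at level $\varepsilon$. The underlying image is $0$ under the null hypothesis and $f$ under the alternative. Both belong to $\mathcal F_d^\alpha$.

The matrix $M$ has polynomial size. Riemann sums give its entries to any inverse polynomial accuracy. Using the approximate matrix in both terms keeps the covariance exact and moves the mean by $o(\varepsilon)$, which costs $o(1)$ in total variation.

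*The test.* The norm $\|f\|$ is known from (13). Declare that a clique is present when $\|F(Y)\|\ge\|f\|/2$. Under either hypothesis, a wrong answer requires an estimation error of at least $\|f\|/2$. By Markov's inequality, its probability is at most $C\varepsilon^\rho/\|f\|^2+o(1)=o(1)$. This contradicts (HPC).

For $\alpha\ge d+1$ one has $\rho_P=\min(\rho_H,4/3)$. The last assertions follow from Theorem 1 and Proposition 1. ∎

### 4.5 Blurred Geometric Images

We return to the model $f=\tilde f*h$ of [1]. Fix $K\ge4$. Let $\mathcal C^\alpha$ be the set of sums $\sum_{i\le K}u_i1_{\Omega_i}$ with $\|u_i\|_{\mathrm C^\alpha}\le1$. Each $\Omega_i\subset[-2,2]^2$ is a Jordan domain bounded by at most $K$ arcs. Each arc is the graph, over an interval of either axis, of a function of $\mathrm C^\alpha$ norm at most $2$. No separation between edges is required.

Let $\mathcal G^\alpha_{\rm all}$ be the set of images $\tilde f*h$, where $\tilde f\in\mathcal C^\alpha$ and $h$ is a probability measure on the unit disc. In the subclass $\mathcal G^\alpha_{\rm lin}$, the measure $h$ is carried by a diameter of the disc. This describes a linear motion with arbitrary speed. As in [1], the target is the blurred image.

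**THEOREM 3.** *Let $\alpha>1$. The minimax risk is at most $C\Lambda\varepsilon^{\min(2\alpha/(\alpha+1),\,4/3)}$ on $\mathcal G^\alpha_{\rm lin}$, and at most $C\Lambda\varepsilon^{\min(2\alpha/(\alpha+1),\,6/5)}$ on $\mathcal G^\alpha_{\rm all}$. Under (HPC), no polynomial time estimator has maximal risk $O(\varepsilon^\rho)$ on either class if*
$$\rho>1+\frac{\alpha-1}{2\alpha+\min(1,\alpha-1)} .$$
*Polynomial time estimators then miss the minimax exponent on $\mathcal G^\alpha_{\rm lin}$ for $1<\alpha<4$, and on $\mathcal G^\alpha_{\rm all}$ for $1<\alpha<2$. The statements on $\mathcal G^\alpha_{\rm all}$ remain true if $h$ is required to have a $\mathrm C^\infty$ density.*

*Proof.* For $d=1$, the image of Section 4.2 equals $\tilde f*h$, with
$$\tilde f(x,y)=\frac14\,1_{[0,1]}(x)\,\psi\Big(\frac{y-\tau(x)}w\Big),\qquad h=\frac1m\sum_{v\in V^\star}\delta_{(0,t_{U,v})}.$$
It belongs to $\mathcal G^\alpha_{\rm lin}$, as does $0$, so the proof of Theorem 2 gives the lower bound. Mollifying $h$ approximates this image in $L^2$. The risk of an estimator is lower semicontinuous in the image, by Fatou's lemma. The bound therefore also holds for smooth kernels.

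For the upper bounds we use two classical properties of $\mathcal C^\alpha$. It has nets with squared error $\delta$ and logarithmic size $O(\delta^{-1/\alpha}\log(1/\delta))$, obtained by piecewise polynomial approximation [3]. Its elements satisfy $\|\tilde f(\cdot-t)-\tilde f\|^2\le C|t|$, since their edges have bounded length.

The kernel is handled by stratified sampling, as in Makovoz [25]. Let $\ell=1$ for a diameter and $\ell=2$ for the disc. Write $h$ as a sum of $O(n)$ positive measures $h_i$, each with mass $a_i\le1/n$ and support of diameter $O(n^{-1/\ell})$. Draw independent points $t_i$ with laws $h_i/a_i$. Then
$$E\Big\|\tilde f*h-\sum_ia_i\tilde f(\cdot-t_i)\Big\|^2\le C\sum_ia_i^2\,n^{-1/\ell}\le Cn^{-1-1/\ell}.$$

Take $n\asymp\delta^{-\ell/(\ell+1)}$. Round the weights and positions to polynomial precision, and replace $\tilde f$ by an element of its net. This gives a net with squared error $C\delta$ and logarithmic size at most
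$$C\big(\delta^{-1/\alpha}+\delta^{-\ell/(\ell+1)}\big)\log(1/\delta).$$
Inequality (1) yields the two upper bounds. Comparing exponents gives the stated ranges of $\alpha$. ∎

For $\mathrm C^2$ edges, an unknown linear motion thus leaves the minimax exponent $4/3$ of Korostelev and Tsybakov unchanged, while under (HPC) it limits polynomial time estimators to $6/5$. This is consistent with the bandlet theorem. Its constant may depend on the image, and its precise version [2] bounds the derivatives of $h$ at the scale of its support. For $1<\alpha<2$, and under (HPC), Theorem 3 shows that no polynomial time algorithm stays minimax uniformly in $h$ once this bound is dropped.

Two questions remain open. For $1<\alpha<d+1$, the bounds $\rho_P$ and $\min(\rho_H,\rho_\star)$ do not meet, although a gap with the minimax exponent is established under (HPC) for all $d<\alpha<d+3$. The best polynomial time exponent on the full classes $\mathcal G^\alpha_{\rm lin}$ and $\mathcal G^\alpha_{\rm all}$ is also not determined here.
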